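\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the Darling--Erd\H{o}s theorem for a change in the mean
in the domain of attraction of the normal law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract.} Cs\"org\H{o} and Hu obtained a Gumbel limit for the largest
self-normalized difference between the means of the two parts of a split sample,
for a class of distributions whose variance may be infinite. We give a short proof
from Skorokhod's embedding and classical properties of the Wiener process. No limit
theorem for self-normalized sums is used. Large observations are shown to act one
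at a time, to move Student's statistic by a bounded amount, and to do so only far
from its maximum. We also show that the original statement needs a correction when
the distribution has an atom away from its mean, and we find the exact limit in
that case.

\medskip
{\bf Key Words:} Change in the mean, Darling--Erd\H{o}s theorem, infinite variance,
Student's statistic, Skorokhod embedding.
\end{minipage}
\end{center}

\section{Introduction and main results}

Suppose that $X_1,\dots,X_n$ are independent observations, listed in order of time,
and that we wish to detect a change in their mean at an unknown moment. The null
hypothesis is
\[
H_0:\quad X_1,X_2,\dots \text{ are independent copies of a non-degenerate } X
\text{ with finite mean } \mu .
\]
With $S_k=X_1+\dots+X_k$, the evidence for a change right after time $k$ can be
measured by the two-sample statistic
\begin{equation}\label{T}
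T_{k,n}=\frac{\dfrac{S_k}{k}-\dfrac{S_n-S_k}{n-k}}
{\sqrt{\dfrac{\sum_{i\le k}(X_i-\frac{S_k}{k})^2}{k(k-1)}
+\dfrac{\sum_{k<i\le n}(X_i-\frac{S_n-S_k}{n-k})^2}{(n-k)(n-k-1)}}},
\qquad 2\le k\le n-2,
\end{equation}
which we take to be $0$ if its denominator vanishes. Its maximum over $k$ diverges
under $H_0$. The appropriate norming constants are those of Darling and Erd\H{o}s
(1956),
\[
a(n)=(2\log\log n)^{1/2},\qquad
b(n)=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi ,
\]
where $\log x$ stands for $\log\max(e,x)$.

For the version of (\ref{T}) with a pooled variance estimator, a Gumbel limit holds
when $EX^2\log\log(|X|+1)<\infty$ (cf.\ Corollary 2.1.2 in Cs\"org\H{o} and
Horv\'ath (1997)). Results that allow infinite variance are phrased in terms of
$l(x)=E(X-\mu)^2I(|X-\mu|\le x)$, which is slowly varying exactly when $X$ is in the
domain of attraction of the normal law. Cs\"org\H{o}, Szyszkowicz and Wang (2003)
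proved a Darling--Erd\H{o}s theorem for one-sample self-normalized sums when, in
addition, $l(x^2)=O(l(x))$. Building on that work, Cs\"org\H{o} and Hu (2013)
treated (\ref{T}) under the condition that, for some $x_0>1$, $c\in\mathbb R$ and
$C_0>0$,
\begin{equation}\label{cond}
l(x)=\exp\Big\{c+\int_{x_0}^x\frac{\varepsilon(u)}{u}\,du\Big\}\quad(x>x_0),
\qquad \varepsilon(u)\to0,\qquad \varepsilon(u)\le\frac{C_0}{\log u}.
\end{equation}
Their main result, Theorem 1.2 in their paper, asserts that
$a(n)\max_kT_{k,n}-b(n)$ is then asymptotically standard Gumbel.

Our purpose is to give a short and direct proof of this result. The statement has to
take account of ties at the two ends of the sample, so we put
\[
\rho_+=P(X_1=X_2>\mu),\qquad \rho_-=P(X_1=X_2<\mu),
\]
and let $\mathcal K_n$ be the set of those $k\in\{2,\dots,n-2\}$ for which neither
$X_1,\dots,X_k$ nor $X_{k+1},\dots,X_n$ is a constant sequence.

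\begin{thm}\label{main}
Let $H_0$ and {\rm(\ref{cond})} hold. Then, for every $y\in\mathbb R$,
\begin{align}
\lim_{n\to\infty}P\Big(a(n)\max_{k\in\mathcal K_n}T_{k,n}\le y+b(n)\Big)
&=\exp(-e^{-y}),\label{res1}\\
\lim_{n\to\infty}P\Big(a(n)\max_{2\le k\le n-2}T_{k,n}\le y+b(n)\Big)
&=(1-\rho_+)(1-\rho_-)\exp(-e^{-y}).\label{res2}
\end{align}
In particular, the limit in {\rm(\ref{res2})} is $\exp(-e^{-y})$ if and only if $X$
has no atom other than possibly $\mu$.
\end{thm}

\begin{rem}
Cs\"org\H{o} and Hu (2013) state (\ref{res2}) without the factor
$(1-\rho_+)(1-\rho_-)$, but the factor is needed. If $P(X=\pm1)=1/2$, then
(\ref{cond}) holds with $\varepsilon\equiv0$, while $T_{2,n}\sim\sqrt n$ on the event
$\{X_1=X_2=1\}$ of probability $1/4$. Their proof bounds a maximum of Student ratios
that starts at $k=2$, and the first denominators in it may vanish. Theorem
\ref{main} gives their assertion for every distribution for which it is true, and
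the correct limit for all the other distributions satisfying (\ref{cond}).
\end{rem}

\begin{rem}
The only earlier proof known to us is that of Cs\"org\H{o} and Hu. It compares
$T_{k,n}$ with a time-changed Brownian bridge. It also uses the self-normalized law
of the iterated logarithm (LIL) of Griffin and Kuelbs (1989), and it imports a strong
approximation and several estimates for exceptional times from the proofs in
Cs\"org\H{o} {\it et al.}\ (2003). None of these is needed here. We redraw the large
observations instead of setting them to zero, so that the approximating Wiener
process is independent of their positions. At most one large observation matters at
any time (Lemma \ref{l1}), and a union bound then disposes of all the exceptional
times (Lemma \ref{l2}). The elementary identity (\ref{id}) takes the place of the
Brownian bridge.

Several of the underlying ideas are known. Skorokhod's embedding was used for
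Darling--Erd\H{o}s theorems by Shorack (1979). Einmahl (1989), extending the double
truncation of Feller (1946), showed that a sharp approximation is required only
where the sums are large; see also Dierickx and Einmahl (2016), who discard a sparse
deterministic set of blocks by a crude Gaussian bound. That removing a term changes a
self-normalized sum by a bounded amount is familiar from Griffin and Kuelbs (1989)
and Shao (1997). The reduction to two independent ends of the sample is standard when
the variance is finite (cf.\ Section A.4 in Cs\"org\H{o} and Horv\'ath (1997)).
\end{rem}

\section{Proof of Theorem \ref{main}}

Since $T_{k,n}$ is unchanged by a shift, we take $\mu=0$. We write $L_k=\log k$, use
$C$ for positive constants that may change from line to line, and write
$u_k\asymp v_k$ if $1/C\le u_k/v_k\le C$. ``With high probability'' means with
probability tending to $1$ as $n\to\infty$.

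Besides textbook tools we use three classical facts. Here $W$ is a standard Wiener
process and $U(s)=W(s)/\sqrt s$.

\begin{itemize}
\item[(A)] (Darling and Erd\H{o}s (1956); or Theorem 12.3.5 in Leadbetter, Lindgren
and Rootz\'en (1983), applied to $U(e^s)$.) As $N\to\infty$,
\[
P\Big(a(N)\sup_{1\le s\le N}U(s)\le y+b(N)\Big)\to\exp(-e^{-y}/2).
\]
\item[(B)] (Theorem 1.2.1 in Cs\"org\H{o} and R\'ev\'esz (1981).) With
$h(s)=s(\log s)^{-1/10}$, we have
$\sup_{|v-s|\le h(s)}|W(v)-W(s)|=O(h(s)^{1/2}a(s))$ a.s.\ as $s\to\infty$. Together
with the LIL, $\limsup_{s\to\infty}|U(s)|/a(s)=1$ a.s., this gives
\[
\sup_{|v-s|\le h(s)}|U(v)-U(s)|=o(1/a(s))\quad\text{a.s.}
\]
\item[(C)] (Skorokhod (1965).) If the $\xi_j$ are independent and centred, with
finite fourth moments, then one can construct, from $(\xi_j)$ and an independent
randomization, a Wiener process $W$ and independent $\theta_j\ge0$ with
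$E\theta_j=E\xi_j^2$, $E\theta_j^2\le CE\xi_j^4$ and
\[
\xi_1+\dots+\xi_k=W(\tau_k),\qquad \tau_k=\theta_1+\dots+\theta_k,\qquad k\ge1 .
\]
\end{itemize}

By (\ref{cond}), $l$ is absolutely continuous for large $x$, with
$0\le l'(x)\le C_0l(x)/(x\log x)$ a.e. So for large $x$ we have
$l(x^2)\le2^{C_0}l(x)$, the function $l(x)/x$ decreases, and, by Karamata's theorem,
\[
E|X|I(|X|>x)=\int_x^\infty\frac{dl(u)}{u}\le\frac{Cl(x)}{x\log x},\qquad
EX^4I(|X|\le x)=\int_0^xu^2\,dl(u)\le\frac{Cx^2l(x)}{\log x}.
\]
Put
\[
d_j=(jl(j))^{1/2},\qquad \eta_j=d_jL_j^{-1/8},\qquad p_j=P(|X|>\eta_j).
\]
For large $j$ we have $j^{1/4}\le\eta_j\le j$. Hence $l(\eta_j)\asymp l(j)$, and
\begin{equation}\label{mom}
E|X|I(|X|>\eta_j)\le\frac{Cd_j}{jL_j^{7/8}},\qquad
p_j\le\frac{C}{jL_j^{3/4}},\qquad
EX^4I(|X|\le\eta_j)\le\frac{Cd_j^4}{jL_j^{5/4}} .
\end{equation}
Fix $j_0\ge3$ so large that, from $j_0$ on, all of the above holds, $\eta_j$
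increases, $p_j\le1/2$, and the conditional law $F_j$ of $X$ given $|X|\le\eta_j$ is
non-degenerate. The positions of the large observations, and of those that are recent
at time $k$, are
\[
J=\{j\ge j_0:|X_j|>\eta_j\},\qquad J_k=J\cap(k/L_k,\,k].
\]

We now redraw the large observations. Let $Y_j=0$ for $j<j_0$. For $j\ge j_0$ let
$Y_j=X_j$ if $j\notin J$, and let $Y_j$ be an independent draw from $F_j$ if
$j\in J$. Conditionally on either alternative $Y_j$ has law $F_j$, so the sequence
$(Y_j)$ is independent of $(J,X_1,X_2)$. Apply (C) to $\xi_j=Y_j-EY_j$. Then
\begin{equation}\label{ind}
W\text{ is independent of }(J,X_1,X_2).
\end{equation}
Since $EX=0$ and $|Y_j|\le\eta_j$, (\ref{mom}) gives
\begin{equation}\label{diff}
|EY_j|\le E|X_j-Y_j|\le2E|X|I(|X|>\eta_j)\le\frac{Cd_j}{jL_j^{7/8}},\qquad j\ge j_0 .
\end{equation}
Thus $E\xi_j^2=l(\eta_j)/(1-p_j)-o(1)\asymp l(j)$, and
$B_k^2:=\sum_{j\le k}E\xi_j^2\asymp d_k^2$ for $k\ge j_0$. In particular
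$\log B_k^2\sim L_k$.

The standard error and Student's statistic of $X_1,\dots,X_k$ are
\[
e_k=\Big(\frac{\sum_{i\le k}(X_i-S_k/k)^2}{k(k-1)}\Big)^{1/2},\qquad
t_k=\frac{S_k}{ke_k}\quad(t_k=0\text{ if }e_k=0).
\]
Two lemmas compare $t_k$ with $U_k:=\sup\{U(s):B_k^2\le s\le B_{k+1}^2\}$,
$k\ge j_0$.

\begin{lemma}\label{l1}
Almost surely,
\begin{equation}\label{good}
t_k=U_k+o(1/a(k))\quad\text{as }k\to\infty\text{ through the }k\text{ with }
J_k=\emptyset,
\end{equation}
and, for all sufficiently large $k$,
\begin{equation}\label{all}
|t_k|\le|U_k|+2,\qquad B_k/2\le ke_k\le B_kL_k^{1/4}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} All the asymptotic relations in this proof hold almost surely.
By (\ref{mom}),
\[
\sum_{j\ge j_0}\frac{E\xi_j^4}{(d_j^2L_j^{-1/10})^2}
\le\sum_{j\ge j_0}\frac{C}{jL_j^{21/20}}<\infty .
\]
Kolmogorov's strong law, applied to $(\theta_j)$ and to $(\xi_j^2)$, therefore gives
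\begin{equation}\label{slln}
\tau_k=B_k^2\big(1+o(L_k^{-1/10})\big),\qquad
\sum_{j\le k}\xi_j^2=B_k^2\big(1+o(L_k^{-1/10})\big).
\end{equation}
By (\ref{diff}), the series $\sum_{j\ge j_0}|X_j-Y_j|/(d_jL_j^{1/4})$ has finite
expectation. Kronecker's lemma, and summation of (\ref{diff}), yield
\begin{equation}\label{kron}
\sum_{j\le k}|X_j-Y_j|=o(d_kL_k^{1/4}),\qquad
\sum_{j\le k}|EY_j|=O(d_kL_k^{-7/8}).
\end{equation}
Finally, the expected number of pairs $i,j\in J$ with $j/L_j<i<j$ is at most
\[
\sum_{j\ge j_0}\frac{C}{jL_j^{3/4}}\cdot\frac{\log L_j}{L_j^{3/4}}<\infty .
\]
Any two points of $J_k$ form such a pair, and $k/L_k\to\infty$. Hence $J_k$ has at
most one point for all large $k$.

Put $V_k=(\sum_{j\le k}X_j^2)^{1/2}$, and let $S_k^\circ$ and $V_k^\circ$ be $S_k$
and $V_k$ with the term indexed by $J_k$, if there is one, left out. Since
$d_{[k/L_k]}\le d_kL_k^{-1/2}$, it follows from (\ref{kron}) that
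\[
\sum_{j\le k}\big|X_jI(j\notin J_k)-\xi_j\big|
\le\sum_{j\le k/L_k}|X_j-Y_j|+\eta_k+\sum_{j\le k}|EY_j|=O(d_kL_k^{-1/8}).
\]
By the triangle inequality, the left side bounds both $|S_k^\circ-W(\tau_k)|$ and
$|V_k^\circ-(\sum_{j\le k}\xi_j^2)^{1/2}|$. So (\ref{slln}) gives
$V_k^\circ=\sqrt{\tau_k}\,(1+o(L_k^{-1/10}))$, and then, by the LIL,
\[
S_k^\circ/V_k^\circ=U(\tau_k)+o(1/a(k))=U_k+o(1/a(k)).
\]
The last step is (B) with $s=B_k^2$, as $\tau_k-B_k^2$ and $B_{k+1}^2-B_k^2$ are both
$o(h(B_k^2))$.

Let $R_k=S_k/V_k$. If $J_k=\emptyset$, then $R_k=S_k^\circ/V_k^\circ$. If
$J_k=\{j\}$, then
\[
|R_k|\le\frac{|S_k^\circ|}{V_k^\circ}+\frac{|X_j|}{V_k}
\le\frac{|S_k^\circ|}{V_k^\circ}+1 .
\]
In either case $R_k=O(a(k))$. The identity $(ke_k)^2=V_k^2(k-R_k^2)/(k-1)$ now shows
that $ke_k\sim V_k$ and $t_k=R_k+O(a(k)^3/k)$, which proves both claims about $t_k$.
The bounds on $ke_k$ follow from $V_k\ge V_k^\circ\sim B_k$ and
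\[
V_k\le\Big(\sum_{j\le k}\xi_j^2\Big)^{1/2}+\sum_{j\le k}|X_j-\xi_j|
=o(d_kL_k^{1/4}).\qquad\Box
\]

\medskip
Set
\[
K=[\exp(L_n^{1/2})],\qquad m=[n/L_n],\qquad Q_n=\max_{K\le k\le m}t_k,\qquad
M_n=\sup_{1\le s\le B_{m+1}^2}U(s).
\]
As $\log\log B_{m+1}^2=\log\log n+o(1)$, fact (A) gives
\begin{equation}\label{M}
P\big(a(n)M_n\le y+b(n)\big)\to\exp(-e^{-y}/2),\qquad\text{and so}\qquad
M_n/a(n)\stackrel{P}{\to}1 .
\end{equation}
As $a(B_K^2)\sim a(n)/\sqrt2$, the LIL and (\ref{all}) show that, almost surely, for
large $n$,
\begin{equation}\label{early}
\sup_{1\le s\le B_K^2}U(s)\le\tfrac34a(n),\qquad
\max_{2\le k<K}|t_k|\le\tfrac34a(n),\qquad
\max_{2\le k\le n}|t_k|\le2a(n).
\end{equation}

\begin{lemma}\label{l2}
We have $\max_{m\le k\le n}|t_k|=o_P(a(n))$ and $Q_n=M_n+o_P(1/a(n))$.
\end{lemma}

\noindent{\bf Proof.} By the reflection principle,
$P(\sup_{v\le s\le2v}|U(s)|>x)\le2e^{-x^2/4}$ for all $v,x>0$. Let $j\ge j_0$. Since
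$B_k^2\asymp kl(k)$ and $l(x)/x$ decreases, the variables $U_k$ with
$j\le k\le2jL_n$ involve only times $s\in[B_j^2,\,CL_n^2B_j^2]$. This range is
covered by $C\log L_n$ intervals $[v,2v]$, and so
\begin{equation}\label{block}
P\Big(\max_{j\le k\le2jL_n}|U_k|>\delta a(n)\Big)\le CL_n^{-\delta^2/2}\log L_n,
\qquad j\ge j_0,\quad\delta>0 .
\end{equation}
Taking $j=m$ and using (\ref{all}), we get the first assertion.

Let $D_n=\{k\in[K,m]:J_k\ne\emptyset\}$. Each $k\in D_n$ lies in $[j,jL_n]$ for some
$j\in J$ with $j\le n$. By (\ref{ind}), (\ref{block}) and (\ref{mom}),
\[
P\Big(|U_k|>\tfrac34a(n)\text{ for some }k\in D_n\Big)
\le CL_n^{-9/32}\log L_n\sum_{j=j_0}^np_j\le CL_n^{-1/32}\log L_n\to0 .
\]
In view of (\ref{M}) and (\ref{early}), with high probability $M_n$ is therefore the
maximum of $U_k$ over $k\in[K,m]\setminus D_n$. By (\ref{good}) and
$a(K)\asymp a(n)$, the maximum of $t_k$ over the same set is $M_n+o_P(1/a(n))$. By
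(\ref{all}), with high probability $t_k\le\frac34a(n)+2$ throughout $D_n$, so these
indices do not affect $Q_n$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Consider first $2\le k\le n/2$. Let
$e_k'$ and $t_k'$ be the standard error and Student's statistic of
$X_{k+1},\dots,X_n$. Reading the sample backwards, we see that the sequence
$(e_k',t_k')$ has the same law as the sequence $(e_{n-k},t_{n-k})$. Hence, by the two
lemmas, uniformly in $2\le k\le n/2$,
\begin{equation}\label{prime}
t_k'=o_P(a(n)),\qquad\text{and}\qquad
0<e_k'\le C\Big(\frac{l(n)}{n}\Big)^{1/2}L_n^{1/4}\ \text{ with high probability}.
\end{equation}
For $k\in\mathcal K_n$ put $r_k=e_k'/e_k$. Then
\begin{equation}\label{id}
T_{k,n}=\frac{t_k-r_kt_k'}{\sqrt{1+r_k^2}},
\end{equation}
and consequently
\[
|T_{k,n}|\le|t_k|+|t_k'|,\qquad |T_{k,n}-t_k|\le r_k(|t_k|+|t_k'|).
\]
By the first inequality, (\ref{early}), Lemma \ref{l2} and (\ref{prime}), with high
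probability $|T_{k,n}|\le\frac45a(n)$ for all $k\in\mathcal K_n$ with $k<K$ or
$m<k\le n/2$. For the remaining indices $K\le k\le m$, (\ref{all}) and
$l(m)\asymp l(n)$ give, with high probability,
\[
e_k^2\ge\frac{l(m)}{Cm}\ge\frac{l(n)L_n}{Cn},
\]
so that all of them belong to $\mathcal K_n$ and have $r_k\le CL_n^{-1/4}$. The
second inequality then gives $\max_{K\le k\le m}|T_{k,n}-t_k|=O_P(a(n)L_n^{-1/4})$.
Since $Q_n/a(n)\stackrel{P}{\to}1$, we conclude that
\begin{equation}\label{half}
\max\{T_{k,n}:k\in\mathcal K_n,\ k\le n/2\}=Q_n+o_P(1/a(n)).
\end{equation}

Replacing the sample by $-X_n,\dots,-X_1$ preserves (\ref{cond}) and turns $T_{k,n}$
into $T_{n-k,n}$. So the maximum over $k\in\mathcal K_n$, $k\ge n/2$, is
$\tilde Q_n+o_P(1/a(n))$, where $\tilde Q_n$ is $Q_n$ computed from the new sample.
The variables $Q_n$ and $\tilde Q_n$ depend only on the first and on the last $m$
observations respectively, and thus are independent for large $n$. By Lemma \ref{l2}
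and (\ref{M}), each has the limit law $\exp(-e^{-y}/2)$ after norming. This proves
(\ref{res1}).

It remains to consider $k\notin\mathcal K_n$. By (\ref{prime}), with high probability
every such $k\le n/2$ has $X_1=\dots=X_k$ and
\[
T_{k,n}=X_1/e_k'-t_k'.
\]
Off the event $A=\{X_1=X_2>0\}$, either there is no such $k$ or $X_1\le0$, and then
these terms are at most $|t_k'|=o_P(a(n))$. On $A$, (\ref{prime}) shows that
$T_{2,n}/a(n)\to\infty$ in probability. The same holds at the other end with
$\tilde A=\{X_n=X_{n-1}<0\}$. The probability in (\ref{res2}) is therefore
\[
P\big(A^c,\ a(n)Q_n\le y+b(n)\big)\,
P\big(\tilde A^c,\ a(n)\tilde Q_n\le y+b(n)\big)+o(1).
\]
By Lemma \ref{l2} we may replace $Q_n$ by $M_n$, which is independent of $A$ by
(\ref{ind}). So the first factor tends to $(1-\rho_+)\exp(-e^{-y}/2)$. By symmetry
the second tends to $(1-\rho_-)\exp(-e^{-y}/2)$, and (\ref{res2}) follows.
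\hfill$\Box$

\begin{rem}
Theorem 1.1 of Cs\"org\H{o} and Hu (2013) assumes $EX^2\log\log(|X|+1)<\infty$ in
place of (\ref{cond}). It needs the same correction, and (\ref{res1}) and
(\ref{res2}) hold in that case too. Indeed, let $EX^2=1$. Under this moment
condition, the strong invariance principle of Einmahl (1987) gives a Wiener process
with $X_3+\dots+X_k=W(k-2)+o(\sqrt k/a(k))$ a.s., which we may take independent of
$(X_1,X_2)$. Also $V_k^2=k+o(k/\log\log k)$ a.s.\ by the strong law in Chow and
Teicher (1978, page 126). By (B), the conclusions of Lemma \ref{l1} then hold with
$B_k^2=k$ and $J=\emptyset$. The argument after that lemma applies unchanged, with
$1$ in place of $l$.
\end{rem}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item Chow, Y.S. and Teicher, H. (1978). {\it Probability Theory}. Springer, New York.
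\item Cs\"org\H{o}, M. and Horv\'ath, L. (1997). {\it Limit Theorems in Change-Point
Analysis}. Wiley, Chichester.
\item Cs\"org\H{o}, M. and Hu, Z. (2013). Change in the mean in the domain of
attraction of the normal law via Darling--Erd\H{o}s theorems. arXiv:1304.1370.
\item Cs\"org\H{o}, M. and R\'ev\'esz, P. (1981). {\it Strong Approximations in
Probability and Statistics}. Academic Press, New York.
\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Darling--Erd\H{o}s
theorem for self-normalized sums. {\it Ann. Probab.} {\bf 31}, 676--692.
\item Darling, D.A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of
normalized sums of independent random variables. {\it Duke Math. J.} {\bf 23},
143--155.
\item Dierickx, G. and Einmahl, U. (2016). A general Darling--Erd\H{o}s theorem in
Euclidean space. arXiv:1608.04549.
\item Einmahl, U. (1987). Strong invariance principles for partial sums of
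independent random vectors. {\it Ann. Probab.} {\bf 15}, 1419--1440.
\item Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d.\ random
variables. {\it Probab. Theory Related Fields} {\bf 82}, 241--257.
\item Feller, W. (1946). The law of the iterated logarithm for identically
distributed random variables. {\it Ann. of Math.} {\bf 47}, 631--638.
\item Griffin, P.S. and Kuelbs, J.D. (1989). Self-normalized laws of the iterated
logarithm. {\it Ann. Probab.} {\bf 17}, 1571--1601.
\item Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes and
Related Properties of Random Sequences and Processes}. Springer, New York.
\item Shao, Q.-M. (1997). Self-normalized large deviations. {\it Ann. Probab.}
{\bf 25}, 285--328.
\item Shorack, G.R. (1979). Extension of the Darling and Erd\H{o}s theorem on the
maximum of normalized sums. {\it Ann. Probab.} {\bf 7}, 1092--1096.
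\item Skorokhod, A.V. (1965). {\it Studies in the Theory of Random Processes}.
Addison-Wesley, Reading, MA.
\end{list}}

\end{document}
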